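# The Degree Hierarchy of Neural Point-Forms

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural point-forms represent a submanifold of feature space by the inner products of learned differential $k$-forms. Their premise is that forms of higher degree expose geometry that simpler features miss. We determine when this is true, and by how much. For $d$-dimensional submanifolds of $\mathbb R^D$, $D\ge3$, the degrees form a strict hierarchy that ends at $\min(d,D-d)$. Every linear readout of a comparison matrix obeys a dichotomy. Either boundedly many $j$-forms compute it exactly, or the best error attainable with $\ell$ forms of degree $j$, over $C^s$ manifolds, has exact order $\ell^{-2(s-1)\max(2,j+1)/d}$. For general smooth functions of the tangent plane, the worst-case gain stops at degree two. The lower bounds allow any depth, any continuous features and any readout, and in degree zero they cover Deep Sets and PointNet. They rest on a general theorem about pooling, which shows that depth and nonlinear readouts help only on a number of parts of the input proportional to the width.

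## 1 Introduction

In many learning problems one datum is a whole point cloud. The usual way to turn it into a vector is to evaluate learned functions at each point and pool the results [2, 3]. Under the manifold hypothesis the cloud samples a submanifold $M\subset\mathbb R^D$, and a pooled feature becomes an integral over $M$. The design question is then what the integrand should be allowed to see.

Trentini et al. [1] let it see the tangent plane through differential forms. Building on neural $k$-forms [4] and Diffusion Geometry [5], their *neural point-forms* (NPFs) output the matrix of inner products of $\ell$ learned $k$-forms restricted to the data. Related integrals appear in the varifold representation of shapes [6]. The theory in [1] shows that the discrete inner products converge, and Lee and Maggs [7] prove uniform convergence of a simplicial counterpart. These results leave open what the limiting features can express. The question has practical weight: degree $k$ stores $\binom Dk^2$ numbers per point, and in [1] degree two gave the best NPF result on only one of three biological tasks.

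Sufficiently many pooled functions of position determine a manifold, so any separation between degrees must concern width. For one pooling layer, Wagstaff et al. [8] and Syed et al. [9] obtain topological lower bounds on the width needed for universality on finite sets. Zweig and Bruna [10] separate pointwise from pairwise pooling when the activations are analytic. Communication arguments [11] apply to deep models of bounded precision. Here we need to treat a prescribed geometric target, at every accuracy, against arbitrary continuous features.

Our approach is to reduce nonlinear readouts to linear ones by a fixed-point argument. The linear problem is then solved on one small patch of the manifold, using its Euler–Lagrange equation and the algebra of minors.

**Contributions.**

1. We prove that the degrees of NPFs form a strict hierarchy, with matching upper and lower bounds for every target in it (Theorem 1).
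2. We show that for general tangent statistics the optimal rate stops improving at degree two (Theorem 2).
3. We prove a width lower bound for pooled networks of any depth (Theorem 9), which also applies to finite clouds (Corollary 4).

## 2 Background on comparison matrices

Fix $1\le d<D$ with $D\ge3$, and put $r=\min(d,D-d)$.

**Gram fields.** Let $\mathrm{Gr}$ be the set of orthogonal projections of rank $d$ on $\mathbb R^D$. For a $d$-dimensional submanifold $M$, let $\Pi_p\in\mathrm{Gr}$ project onto $T_pM$. The $k$-th Gram field of [1] is $G_M^{(k)}(p)=\Lambda^k\Pi_p$, the matrix of $k\times k$ minors of $\Pi_p$.

**Comparison matrices.** Smooth ambient $k$-forms $\omega^{(1)},\dots,\omega^{(\ell)}$ give the matrix
$$(C_M)_{ab}=\langle\!\langle\omega^{(a)},\omega^{(b)}\rangle\!\rangle_M=\int_M\big\langle\omega^{(a)},G^{(k)}_M\,\omega^{(b)}\big\rangle\,dV .$$
This is the continuum limit of the density-corrected NPF layer. For $k=0$ the forms are functions and $G^{(0)}_M=1$.

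**Degree of an integrand.** For $0\le k\le d$, let $\mathcal F_k$ be the space of functions on $\mathrm{Gr}$ spanned by the $k\times k$ minors of $\Pi$. The integrand of a comparison of $k$-forms lies in $\mathcal F_k$ at each point. Appendix A shows that
$$\mathcal F_0\subsetneq\mathcal F_1\subsetneq\dots\subsetneq\mathcal F_r=\dots=\mathcal F_d. \tag{1}$$

**Manifolds.** Fix $s>1$. The $C^s$ norm bounds the derivatives of order less than $s$, together with the Hölder seminorm of exponent $s-\lceil s\rceil+1$ of the highest ones. Let $\mathcal M=\mathcal M(s,K)$ consist of the closed $d$-manifolds $M\subset B(0,K)$ with the following property. In each ball $B(p,1/K)$, $p\in M$, the manifold coincides with the graph of a map $T_pM\to(T_pM)^\perp$ of $C^s$ norm at most $K$. The case $s=2$ corresponds to bounded reach.

## 3 The Degree Hierarchy

**Pooled networks.** A *pooled network of degree $j$ and width $W$* computes, in order,
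$$w_i(M)=\int_M g_i\big(p,\Pi_p;\,w_1(M),\dots,w_{i-1}(M)\big)\,dV,\qquad i=1,\dots,W, \tag{2}$$
and outputs $\rho(w(M))$. The $g_i$ are continuous and belong to $\mathcal F_j$ as functions of $\Pi$. The readout $\rho$ is arbitrary. Since later units can read earlier ones, the depth is unrestricted.

Degree zero contains Deep Sets with any number of global pooling layers. Maxima of functions of position can also be allowed (Remark 1). An NPF with $\ell$ forms of degree $j$ is a pooled network of degree $j$ and width at most $\ell^2$.

**Targets.** For a smooth $f:\mathbb R^D\times\mathrm{Gr}\to\mathbb R$, put
$$F(M)=\int_M f(p,\Pi_p)\,dV .$$
Let $E_j^{\rm pool}(W)$ be the infimum of $\sup_{M\in\mathcal M}|F(M)-\rho(w(M))|$ over pooled networks of degree $j$ and width $W$. Let $E_j^{\rm NPF}(\ell)$ be the same infimum over outputs $\rho(C_M)$, with $\ell$ smooth $j$-forms and Lipschitz $\rho$.

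**Hierarchy results.** The first theorem covers every linear readout of a comparison matrix, of any degree.

**Theorem 1 (Degree hierarchy).** *Let $0\le j\le d$, and suppose $f(p,\cdot)\in\mathcal F_d$ for all $p$.*

*(a) If $f(p,\cdot)\in\mathcal F_j$ for all $p$, then $2\binom Dj$ forms of degree $j$ and a linear readout compute $F$ exactly. This is always the case when $j\ge r$.*

*(b) Otherwise, put $m=\max(2,j+1)$. For each sufficiently large $K$ there are $c_0,C_0>0$ such that, for all $\ell\ge1$,*
$$c_0\,\ell^{-2m(s-1)/d}\ \le\ E_j^{\rm pool}(\ell^2)\ \le\ E_j^{\rm NPF}(\ell)\ \le\ C_0\,\ell^{-2m(s-1)/d}. \tag{3}$$

Thus a single comparison matrix attains the optimal rate among all pooled networks of its degree and size.

**Theorem 2 (Saturation).** *Put $m=2$ for $j\le1$ and $m=3$ for $2\le j\le d$. The upper bound in (3) holds for every smooth $f$. If $r\ge2$ and $K$ is sufficiently large, the lower bound holds as well, for every $j$, for the single target $F(M)=\int_M\|dx^1\|_M^6\,dV$.*

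The lower bounds come from the following principle, whose precise form is Theorem 9.

> **Informal Theorem 3.1 (Pooling).** Suppose that an input has $N$ independent parts, each ranging over a connected set, and that the target and the pooled features are sums over the parts. Suppose that on each part the target differs from every linear combination of the features by a function of oscillation at least $\Delta$. Then a network of width $W$ and any depth gives identical pooled values to two inputs whose targets differ by at least $(N-2W)\Delta$.

*Proof (Sketch) of Theorems 1 and 2.* Divide a flat piece of a manifold into $N\asymp W$ cells of side $\delta\asymp W^{-1/d}$. A $C^s$ perturbation of a cell can tilt its tangent planes by $\tau\asymp\delta^{s-1}$. We then

1. find a derivative of order $m$ on $\mathrm{Gr}$ that vanishes on $\mathcal F_j$ but not on the target, and that starts with a second derivative in a rank-one direction (Proposition 8);
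2. deduce that every degree-$j$ feature misses the target by order $\delta^d\tau^m$ on each cell, however roughly it depends on position (Lemma 11);
3. apply the pooling theorem to get two manifolds with equal features and a target gap of order $\tau^m$ (Proposition 12).

Conversely, local moments at scale $\delta$ determine $F$ up to $O(\tau^m)$ (Lemma 13). Only $O(\delta^{-d})$ of them are nonzero, and $O(\delta^{-d/2})$ forms suffice to encode them (Proposition 14). Appendix E assembles the full proofs. ∎

## 4 Examples

**Trajectories and hypersurfaces.** If $d=1$ or $d=D-1$, then $r=1$. In these cases 1-forms compute every linear readout of every degree.

**Coordinate volumes.** For $1\le k\le r$, let
$$F_k(M)=\int_M\|dx^1\wedge\dots\wedge dx^k\|_M^2\,dV .$$
One constant $k$-form computes $F_k$, and its integrand is not in $\mathcal F_{k-1}$ (Lemma 6). On manifolds of bounded reach, the width needed for accuracy $\varepsilon$ in degree $j<k$ is therefore of order $\varepsilon^{-d/\max(2,j+1)}$. With a bound on slopes alone and none on curvature, no finite width reduces the error below a fixed positive constant (Remark 2).

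**Classification.** The gap persists when only a binary label is required.

**Corollary 3.** *In case (b) of Theorem 1, for sufficiently large $K$, there are $t\in\mathbb R$ and $c_0>0$ with the following property. Let $\ell$ be large and $\gamma=c_0\ell^{-2m(s-1)/d}$. Any $\ell$ forms of degree $j$ give the same comparison matrix to some $M,M'\in\mathcal M$ with $F(M)\ge t+\gamma$ and $F(M')\le t-\gamma$.*

**Finite clouds.** For a planar cloud $P$ of $n$ points with unique nearest neighbours, let $G_P(p)$ project onto the line from $p$ to its nearest neighbour. This is a one-neighbour Gram field, normalized to unit trace. The associated squared norm of $dx^1$ is $F(P)=\frac1n\sum_pG_P(p)_{11}$.

**Corollary 4.** *Let $n$ be even. Consider a network that pools $W$ numbers, each a sum or maximum over $P$ of a continuous function of the point and of the earlier pooled numbers. For any readout, its error in computing $F$ is at least $\frac14-\frac Wn$ on some $n$-point cloud in the unit square.*

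Linear width is the right order, since $4n+1$ sums determine the cloud [16].

## 5 Discussion

**Takeaway.** Each degree up to $\min(d,D-d)$ computes statistics that are expensive in all lower degrees. For general tangent statistics, however, degree two already attains the best worst-case rate of any degree. The obstruction is that the integrand is linear in the Gram field. Applying a nonlinear function to $(p,G^{(1)}_M(p))$ before pooling would compute every target considered here with one unit, and would need no compound matrices.

**Limitations.** Theorems 1 and 2 concern worst-case approximation in the continuum. For continuous readouts, the lower bounds pass to the large-sample limit of any consistent discretization. The constants depend on $d$ and $D$, the optimal readouts may have large Lipschitz constants, and we make no claim about training. Plane curves are excluded from these two theorems.

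**Beyond.** Full self-attention and nonlinear message passing can form nonlinear functions of the tangent plane, so Theorem 1 does not limit them. Theorem 9 contains no geometry, and may be useful for other models whose global communication passes through sums.

# Appendices

## A Minors on the Grassmannian

The spaces $\mathcal F_k$ are invariant under $O(D)$. Their decomposition is classical [17], and we give short proofs of the facts we use.

**Lemma 5.** *The spaces $\mathcal F_0,\dots,\mathcal F_d$ are nested, and $\mathcal F_d=\mathcal F_r$.*

*Proof.* For an orthonormal basis $(v_a)$ and $(k-1)$-vectors $\omega,\eta$,
$$\sum_a\langle v_a\wedge\omega,\Lambda^k\Pi\,(v_a\wedge\eta)\rangle=(d-k+1)\langle\omega,\Lambda^{k-1}\Pi\,\eta\rangle .$$
The left side is independent of the basis, and the identity is immediate in a basis diagonalizing $\Pi$. This gives nesting.

Minors of $I-X$ are linear combinations of minors of $X$ of no larger size. Since $I-\Pi$ has rank $D-d$, applying this twice expresses every minor of $\Pi$ through minors of $\Pi$ of size at most $D-d$. ∎

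**Tests.** A *frame* is an orthonormal basis $\xi_1,\dots,\xi_d,e_1,\dots,e_{D-d}$. Let $T$ be the span of the $\xi_a$. The graph of a linear map $A:T\to T^\perp$ has projection and area factor
$$\Pi_A=\begin{pmatrix}I\\A\end{pmatrix}(I+A^\top A)^{-1}\begin{pmatrix}I&A^\top\end{pmatrix},\qquad J(A)=\det(I+A^\top A)^{1/2}.$$

A *test of order $m\ge2$* is a complex linear combination $\lambda$ of functionals
$$L\mapsto\partial_A^\beta\,\partial_R^2L(0),\qquad|\beta|=m-2,$$
where $R=e\xi^\top$ is real of rank one and $\partial_R$ is the derivative in direction $R$. By polarization, complex $e$ and $\xi$ may also be used. For a polynomial $f$ on $\mathrm{Gr}$ we write $\lambda(f)$ for the value of $\lambda$ on $f(\Pi_A)J(A)$.

For $2\le m\le r$, put
$$R_0=(e_1+\mathrm ie_2)(\xi_1+\mathrm i\xi_2)^\top,\qquad A(t,u)=tR_0+\sum_{a=3}^mu_a\,e_a\xi_a^\top .$$
Extending holomorphically, define the test
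$$\lambda_m(f)=\partial_t^2\,\partial_{u_3}\cdots\partial_{u_m}\Big|_{0}\ f(\Pi_{A(t,u)})\,J(A(t,u)).$$

**Lemma 6.** *In every frame, $\lambda_m$ vanishes on $\mathcal F_{m-1}$. In some frame it is nonzero on the leading principal $m\times m$ minor of $\Pi$. Consequently (1) holds.*

*Proof.* We have $R_0^\top R_0=0$ and $R_0R_0^\top=0$. Hence, modulo the squares $u_a^2$,
$$J=1,\qquad \Pi_A=\Pi_0+A+A^\top. \tag{4}$$
A minor of size $m-1$ is thus a polynomial of degree at most $m-1$ in $(t,u)$, modulo these squares, and $\lambda_m$ annihilates it.

The principal minor on the orthonormal vectors $\xi_1$, $e_1$ and $(\xi_a+e_a)/\sqrt2$, $3\le a\le m$, equals $-t^2\prod_a(\frac12+u_a)$ modulo the same squares. On it $\lambda_m=-2$. Choose the frame so that these are the first $m$ coordinate vectors. Finally, $\mathcal F_0\ne\mathcal F_1$ because $\Pi_{11}$ is not constant. ∎

**Lemma 7.** *For $1\le k\le r$, the $O(D)$-module $\mathcal F_k/\mathcal F_{k-1}$ is irreducible.*

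*Proof.* Every nonzero invariant subspace of $\mathcal F_k$ contains a nonzero function fixed by the stabilizer $O(d)\times O(D-d)$ of $T$. Indeed, take a function with $f(\Pi_0)\neq0$ and average it.

A fixed function in $\mathcal F_k$ has the form $\operatorname{tr}(S\Lambda^k\Pi)$ with $S$ commuting with the stabilizer, again by averaging. Sign changes force $S$ to be diagonal in the wedge basis of the frame. Permutations force each diagonal entry to depend only on the number of factors from $T$. So the fixed functions span at most $k+1$ dimensions, and $\mathcal F_k$ has at most $k+1$ irreducible summands. The strict chain (1) already has $k+1$ nonzero quotients, so each is irreducible. ∎

**Proposition 8.** *If $f\in\mathcal F_d\setminus\mathcal F_j$, then in some frame a test of order $m=\max(2,j+1)$ vanishes on $\mathcal F_j$ and not on $f$.*

*Proof.* Let $k$ be least with $f\in\mathcal F_k$, so that $j<k\le r$.

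Suppose first that $k\ge2$. Then $m\le k$, and $\lambda_m$ vanishes on $\mathcal F_j$. Assume that $\lambda_m(f)=0$ in every frame. In the definition of $\lambda_k$, fixing real $u_{m+1},\dots,u_k$ rotates the frame by $\arctan u_a$ in each plane $\operatorname{span}(\xi_a,e_a)$, $a>m$, and multiplies $J$ by $\prod_{a>m}(1+u_a^2)^{1/2}$. The derivative $\partial_t^2\partial_{u_3}\cdots\partial_{u_m}$ at zero therefore vanishes for all these values, and so $\lambda_k(f)=0$ in every frame.

The functions in $\mathcal F_k$ annihilated by $\lambda_k$ in every frame form an invariant subspace containing $\mathcal F_{k-1}$ and $f$. By Lemma 7 it is all of $\mathcal F_k$, contradicting Lemma 6.

If $k=1$, then $j=0$ and $f=\operatorname{tr}(S\Pi)$ with $S$ symmetric and not scalar. For unit vectors $\xi\in T$, $e\in T^\perp$ and $R=e\xi^\top$,
$$\partial_R^2J(0)=1,\qquad\partial_R^2(fJ)(0)=f(\Pi_0)+2\,(e^\top Se-\xi^\top S\xi).$$
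Since $D\ge3$, we can choose the frame so that $T$ or $T^\perp$ contains two eigenvectors of $S$ with different eigenvalues. This gives $R,R'$ for which $\partial_R^2-\partial_{R'}^2$ is the required test. ∎

## B Pooling

The next theorem is related to the Shapley–Folkman lemma [12] and the colourful Carathéodory theorem [13]. Rounding a convex combination would give only approximately equal features, which an unrestricted readout could still tell apart. Connectedness lets us obtain exact equality. The shifted grids in the proof are those used in the Kolmogorov superposition theorem; see [14]. We write $\operatorname{osc}=\sup-\inf$.

**Theorem 9 (Pooling).** *Let $X_1,\dots,X_N$ be compact path-connected metric spaces. Let $f_c:X_c\to\mathbb R$ and $\Phi_c:X_c\times\mathbb R^W\to\mathbb R^W$ be bounded and continuous. Suppose that*
$$\operatorname*{osc}_{X_c}\big(f_c+a\cdot\Phi_c(\cdot,w)\big)\ge\Delta\ge0\qquad\text{for all }c\text{ and all }a,w\in\mathbb R^W .$$
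*Then there are $\theta,\theta'\in\prod_cX_c$ and $w\in\mathbb R^W$ with*
$$w=\sum_c\Phi_c(\theta_c,w)=\sum_c\Phi_c(\theta'_c,w),\qquad\sum_c\big(f_c(\theta_c)-f_c(\theta'_c)\big)\ge(N-2W)\Delta .$$

*Proof.* Let $Y$ be a closed ball containing all values of $\sum_c\Phi_c$. Let $B_\varrho\subset\mathbb R^W$ be the closed ball of radius $\varrho$ about $0$. For $\pi=(a,w)\in B_\varrho\times Y$ put
$$g_c(\cdot,\pi)=f_c+a\cdot\Phi_c(\cdot,w).$$
Choose $\eta>0$ so that each $g_c$ changes by at most $1/\varrho$ when $\pi$ moves by at most $\eta$ in the maximum norm.

*A continuous choice of pairs.* Give part $c$ the cubical grid in $\mathbb R^{2W}$ whose walls are the hyperplanes $\pi_i\in\eta(\mathbb Z+c/N)$. Fix a base point $o_c\in X_c$. For each closed cube $Q$ of this grid meeting $B_\varrho\times Y$, choose $\pi_Q$ in the intersection. Let $\theta^+$ maximize and $\theta^-$ minimize $g_c(\cdot,\pi_Q)$.

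Choose a path $\gamma_Q:[0,1]\to X_c\times X_c$ as follows. It first runs along the diagonal from $(o_c,o_c)$ to $(\theta^+,\theta^+)$, and then moves only the second coordinate to $\theta^-$. Along this path, $g_c(\cdot,\pi_Q)$ at the first coordinate minus its value at the second is always nonnegative. At the end it is at least $\Delta$.

For $\pi\in Q$ set
$$(\theta_c(\pi),\theta'_c(\pi))=\gamma_Q(t_c(\pi)),\qquad t_c(\pi)=\min\Big(1,\frac{2N}\eta\operatorname{dist}(\pi,\text{walls of grid }c)\Big).$$
This is continuous in $\pi$, because it equals $(o_c,o_c)$ on the walls. Each coordinate of $\pi$ is at distance less than $\eta/(2N)$ from the corresponding walls of at most one grid. So $t_c(\pi)=1$ for all but at most $2W$ parts. Define
$$\Gamma(\pi)=\sum_c\big(f_c(\theta_c)-f_c(\theta'_c)\big),\qquad\Psi(\pi)=\sum_c\big(\Phi_c(\theta_c,w)-\Phi_c(\theta'_c,w)\big).$$
Then, for every $\pi$,
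$$\Gamma(\pi)+a\cdot\Psi(\pi)\ge(N-2W)\Delta-2N/\varrho. \tag{5}$$

*A fixed point.* By Brouwer's theorem, the map
$$(a,w)\mapsto\Big(\operatorname{proj}_{B_\varrho}(a-\Psi(\pi)),\ \sum_c\Phi_c(\theta_c(\pi),w)\Big)$$
has a fixed point in $B_\varrho\times Y$. There, either $\Psi=0$, or $|a|=\varrho$ and $\Psi$ is a negative multiple of $a$. In both cases $a\cdot\Psi=-\varrho|\Psi|$, so (5) gives
$$\Gamma-\varrho|\Psi|\ge(N-2W)\Delta-2N/\varrho .$$
Since $\Gamma$ is bounded independently of $\varrho$, we get $|\Psi|=O(1/\varrho)$. Let $\varrho\to\infty$ and take a convergent subsequence of $(\theta,\theta',w)$. ∎

To apply the theorem to a network (2) on a compact family of inputs, clip the arguments $w_i$ outside their bounded range. The equation $w=\sum_c\Phi_c(\theta_c,w)$ is triangular, and its unique solution is the vector of pooled values. Thus $\theta$ and $\theta'$ receive the same output.

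*Remark 1 (Maxima and means).* Suppose some units have the form $\max_{p\in M}g_i(p;w_1,\dots,w_{i-1})$. Replace each by $\int_Me^{\beta g_i}dV$, or by the corresponding sum for a cloud, and let later units read $\beta^{-1}\log$ of this value. The width is unchanged. On the compact families used below, the resulting values converge uniformly to the original ones as $\beta\to\infty$, by induction on $i$. A limit of colliding pairs is then a colliding pair for the original network, with the same lower bound on the gap. Mean pooling is also covered, by pooling the volume first.

## C Lower Bounds

### C.1 One cell

If an integrand gives the same integral for all graphs with fixed boundary values, its second derivatives in rank-one directions vanish; see [15]. We need a quantitative version that assumes no bound on the dependence on position.

**Lemma 10.** *Let $\mathcal H$ be a finite-dimensional space of real-analytic functions on a normed space $\mathbb R^n$, and let $q\ge0$ be an integer. There are $C,\tau_0>0$ such that, for $h\in\mathcal H$ and $0<\tau\le\tau_0$, the derivatives of $h(\tau\,\cdot)$ of order at most $q$ on the ball of radius $2$ are bounded by $C\sup_{|v|\le1}|h(\tau v)|$.*

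*Proof.* Choose a basis $h_\alpha$ adapted to the filtration by order of vanishing at $0$, with orders $o_\alpha$. The lowest homogeneous parts are linearly independent polynomials, and $\tau^{-o_\alpha}h_\alpha(\tau\,\cdot)$ converges to them, with all derivatives, on compact sets. The claim follows from equivalence of norms on their span. ∎

Fix an integer $\kappa\ge\max(3,s)$ and let $Q=[-4,4]^d$. Let $\mathcal U$ consist of the maps $u:\mathbb R^d\to\mathbb R^{D-d}$ supported in $Q$ with $\|u\|_{C^\kappa}\le K_1$. Here $K_1=K_1(d,D,\kappa)$ is large enough for the construction below. The set $\mathcal U$ is convex and compact in $C^1$.

Let $Z_1,Z_2,\dots$ be independent and uniform on $[-1,1]^D$, and put $Z=\sum_{i\ge1}2^{-i}Z_i$.

**Lemma 11 (One cell).** *Let $\mathcal G$ be a finite-dimensional space of real-analytic functions of $A\in\mathbb R^{(D-d)\times d}$, and let $\lambda$ be a test of order $m$. There are $C,\tau_0>0$ with the following property. Let $L(z,A)$ be continuous, with $L(z,\cdot)\in\mathcal G$ for every $z=(x,y)\in\mathbb R^D$. Put*
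$$\bar L=\mathbb E\,L(Z,\cdot),\qquad\mathcal I(u)=\int_QL(x,u,\tau\nabla u)\,dx .$$
*Then $\tau^m|\lambda(\bar L)|\le C\operatorname{osc}_{\mathcal U}\mathcal I$ for $0<\tau\le\tau_0$.*

*Proof.* By uniform approximation of its coefficients in a basis of $\mathcal G$, we may assume that $L$ is smooth. No constant below depends on $L$ or $\tau$. Write $\omega=\operatorname{osc}_{\mathcal U}\mathcal I$ and $\tilde L(z,A)=L(z,\tau A)$. The Euler–Lagrange expression, with Hessian variable $H$, has components
$$\mathcal E_\mu(z,A,H)=\partial_{y_\mu}\tilde L-\sum_i\Big(\partial_{x_i}+\sum_\nu A_{\nu i}\partial_{y_\nu}+\sum_{\nu,l}H_{\nu il}\,\partial_{A_{\nu l}}\Big)\partial_{A_{\mu i}}\tilde L .$$
Let $\mathcal H$ be spanned by $g$, $\partial g$, $A\,\partial g$ and $H\,\partial^2g$, for $g\in\mathcal G$ and all choices of indices. For fixed $z$, each $\mathcal E_\mu$ is an element of $\mathcal H$ evaluated at $(\tau A,\tau H)$. So Lemma 10 applies to $\mathcal E$ and to its averages in $z$.

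*Step 1: small bumps.* Fix smooth functions $\chi$ and $\psi$. Here $\chi$ is supported in $Q$ and equals $1$ on $[-3,3]^d$, while $\psi\ge0$ is supported in $[-1,1]^d$ and has integral $1$. For $z=(x_0,y_0)\in[-2,2]^D$, $|A|,|H|\le1$ and $0<\sigma\le1$, put
$$U(x)=Ax+\tfrac12H[x,x],\qquad v(x)=\sigma^\kappa\psi(x/\sigma)\,e_\mu,$$
$$u_t(x)=\chi(x)\big(y_0+U(x-x_0)\big)+t\,v(x-x_0),\qquad0\le t\le1 .$$
These maps lie in $\mathcal U$ if $K_1$ is large. Apply the first variation formula to $\mathcal I(u_1)-\mathcal I(u_0)$ and divide by $\sigma^{\kappa+d}$. This gives
$$\Big|\int\mathcal E_\mu(z+z',A+A',H+H')\,d\nu(z',A',H')\Big|\le\omega\,\sigma^{-\kappa-d}, \tag{6}$$
where $\nu$ is the law of
$$\big((x,U(x)+tv(x)),\ Hx+t\nabla v(x),\ t\nabla^2v(x)\big)$$
for $t$ uniform on $[0,1]$ and $x$ with density $\sigma^{-d}\psi(x/\sigma)$. The measure $\nu$ does not depend on $z$. Since $\kappa\ge3$, it is supported within distance $C\sigma$ of the origin.

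*Step 2: removing the shifts.* We use an absorption argument of the kind in [18]. Define
$$\mathcal E^n(z,A,H)=\mathbb E\,\mathcal E\Big(z+\sum_{i>n}2^{-i}Z_i,A,H\Big),\qquad\Omega_n=\{z:|z|_\infty\le2-2^{1-n}\}.$$
Let $\mathsf M_n$ be the supremum of $|\mathcal E^n|$ over $z\in\Omega_n$ and $|A|,|H|\le1$. The sequence $\mathsf M_n$ is bounded because $L$ is smooth. Averaging (6) shows that it also holds for $\mathcal E^n$ when $z\in\Omega_n$.

The function $\mathcal E^n$ is the average of $\mathcal E^{n+1}$ over a cube of half-width $2^{-n-1}$. Its $z$-derivatives are therefore at most $2^{n+1}$ times the supremum of $|\mathcal E^{n+1}|$ on that cube. Together with Lemma 10, this bounds all first derivatives of $\mathcal E^n$ by $C2^n\mathsf M_{n+1}$, for $z$ within $2^{-n-1}$ of $\Omega_n$ and $|A|,|H|\le2$.

Take $\sigma=\eta2^{-n}$ in (6), with $\eta$ a small constant. The mean value theorem gives
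$$\mathsf M_n\le C\omega\,\eta^{-\kappa-d}\,2^{n(\kappa+d)}+C\eta\,\mathsf M_{n+1}.$$
Fix $\eta$ so that also $C\eta\,2^{\kappa+d}\le\frac12$. Iterating, and using boundedness of $\mathsf M_n$, we obtain $\mathsf M_0\le C\omega$.

*Step 3: extracting the test.* Let $e,\xi$ be unit vectors and $R=e\xi^\top$. Subtract the values of $e\cdot\mathcal E^0(0,A,H)$ at $H=e\otimes\xi\otimes\xi$ and at $H=0$. This yields
$$\tau^2\,\big|(\partial_R^2\bar L)(\tau A)\big|\le C\omega\qquad(|A|\le1).$$
Lemma 10, applied to the span of the second derivatives of elements of $\mathcal G$, gives $\tau^m|\partial^\beta\partial_R^2\bar L(0)|\le C\omega$ for $|\beta|=m-2$. ∎

### C.2 Colliding manifolds

**Proposition 12.** *Let $f$ be smooth, with $f(p,\cdot)$ a polynomial in $\Pi$ of bounded degree. Suppose that a test $\lambda$ of order $m$ vanishes on $\mathcal F_j$ but not on $f(p_0,\cdot)$. There are a smooth closed connected manifold $M_0$ containing a flat cube, and constants $c_0,C,\tau_0>0$, with the following property.*

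*For every pooled network of degree $j$ and width $W$, and every $0<\tau\le\tau_0$, there are manifolds $M,M'$ with*
$$w(M)=w(M'),\qquad F(M)-F(M')\ge c_0\tau^m .$$
*Each is obtained from $M_0$ by replacing the cube with the graph of a map $h$ supported in it, where $\|h\|_{C^1}\le C\tau$ and $\|h\|_{C^s}\le C\tau W^{(s-1)/d}$.*

*Proof.* Use the coordinates $(x,y)\in T\times T^\perp$ of the frame of $\lambda$, centred at $p_0$. Choose a ball about $p_0$ on which
$$|\lambda(f(p,\cdot))-\lambda(f(p_0,\cdot))|\le\tfrac12|\lambda(f(p_0,\cdot))| .$$
Let $M_0$ contain a cube in $p_0+T$ lying well inside this ball. For instance, take the boundary of a smooth convex body with a flat face in an affine subspace of dimension $d+1$.

Divide the cube into $N=\lceil(4W)^{1/d}\rceil^d$ cells $x_c+\delta Q$. Then $N\ge4W$, $\delta\asymp W^{-1/d}$ and $N\delta^d\asymp1$. For $(u_c)\in\mathcal U^N$, replace the cube by the graph of
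$$h(x)=\sum_c\delta\tau\,u_c\big((x-x_c)/\delta\big).$$
This map has the stated norms.

Let $f_c$ and $\Phi_c$ be the contributions of cell $c$ to $F$ and to the pooled features. The contribution of the rest of $M_0$ does not depend on $(u_c)$, and we add it to the first cell. Up to an additive constant, $f_c+a\cdot\Phi_c(\cdot,w)$ equals $\delta^d\mathcal I$ for the integrand
$$L(x,y,A)=(f+a\cdot g)\big((x_c+\delta x,\delta\tau y),\Pi_A;w\big)\,J(A),$$
where $g=(g_1,\dots,g_W)$.

As functions of $A$, all these integrands lie in one finite-dimensional space, independent of the network. The term $a\cdot g$ averages to an element of $\mathcal F_j$, which $\lambda$ annihilates. Hence $|\lambda(\bar L)|\ge\frac12|\lambda(f(p_0,\cdot))|$.

Lemma 11 now verifies the hypothesis of Theorem 9 with $\Delta=c_1\delta^d\tau^m$, where $c_1>0$ is independent of the network. The resulting gap is at least $(N-2W)\Delta\ge\frac12N\Delta\ge c_0\tau^m$. ∎

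*Remark 2.* Taking $\tau$ to be a small constant gives a gap independent of $W$, among manifolds that are uniformly $C^1$-close to $M_0$.

## D Upper Bounds

Throughout this appendix, constants depend only on $f,d,D,s,K$. We treat three cases:

1. $f(p,\cdot)\in\mathcal F_d$ for all $p$, $j\ge1$ and $m=j+1$;
2. $f$ is smooth, $j\ge2$ and $m=3$;
3. $f$ is smooth, $j\geq0$ and $m=2$.

### D.1 Local moments

Let $\delta>0$ be small and $\tau=\delta^{s-1}$. Choose a smooth $\psi\ge0$ supported in $[-1,1]^D$ whose integer translates sum to $1$. Choose a smooth $\tilde\psi\ge0$ supported in $[-4,4]^D$ and equal to $1$ on $[-3,3]^D$. For a function $\chi$ and $z\in\mathbb Z^D$, write $\chi_z(p)=\chi(p/\delta-z)$.

Put $n_0=\lceil(m+2)s\rceil$. The *local moments* of $M$ are the numbers
$$\int_M\chi_z(p)\,p^\beta\,G_M^{(j)}(p)_{II'}\,dV,\qquad\chi\in\{\psi,\partial_1\psi,\dots,\partial_D\psi,\tilde\psi\},\quad|\beta|\le n_0 .$$
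Each $M\in\mathcal M$ is covered by boundedly many graph charts. So its volume in a ball of radius $O(\delta)$ is $O(\delta^d)$, and it meets the support of $\tilde\psi_z$ for at most $S=C\delta^{-d}$ values of $z$.

**Lemma 13.** *If the local moments of $M,M'\in\mathcal M$ differ by at most $\delta^{d+n_0}$, then $|F(M)-F(M')|\le C\tau^m$.*

*Proof.* It suffices to show, for each $z$, that the integrals of $\psi_zf$ over $M$ and $M'$ differ by $O(\delta^d\tau^m)$. By symmetry we may assume that $\operatorname{supp}\psi_z$ contains a point $p_0\in M$.

Call an integrand *admissible* if it is a sum of boundedly many terms $\chi_z(p)\phi(p)g(\Pi)$. Here $\chi$ is one of the cutoffs above, $g$ belongs to a fixed basis of $\mathcal F_j$, and the derivatives of $\phi$ of order at most $n_0+1$ are $O(1/\delta)$ near $p_0$. Replacing $\phi$ by its Taylor polynomial of degree $n_0$ shows that the two integrals of an admissible integrand differ by $O(\delta^{d+n_0-1})$, which is $O(\delta^d\tau^m)$. So we need only replace $\psi_zf$ by one admissible integrand on both manifolds, with error $O(\delta^d\tau^m)$.

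*A common reference graph.* Write $p=(x,y)$ in tangent and normal coordinates of $M$ at $p_0$. Let $\bar h$ be the Taylor polynomial of degree $\lceil s\rceil-1$ of the local graph of $M$. Put
$$b(p)=y-\bar h(x),\qquad\bar\Pi(p)=\Pi_{\nabla\bar h(x)} .$$
We claim that
$$|b|\le C\delta^s,\qquad|\Pi_p-\bar\Pi(p)|\le C\tau\qquad\text{on }(M\cup M')\cap\operatorname{supp}\psi_z. \tag{7}$$

On $M$ this is Taylor's theorem, which also gives $\int_M\tilde\psi_z|b|^2dV\le C\delta^{d+2s}$. The function $|b|^2$ is a polynomial of degree at most $n_0$ with bounded coefficients, and $\mathcal F_0\subset\mathcal F_j$. So the same integral bound holds on $M'$.

Let $p'\in M'\cap\operatorname{supp}\psi_z$, and let $\Xi$ be the graph chart of $M'$ at $p'$. The map $b\circ\Xi$ has bounded $C^s$ norm and root mean square $O(\delta^s)$ on the ball of radius $\delta$. Its Taylor polynomial therefore also has root mean square $O(\delta^s)$ there. Equivalence of norms on polynomials gives
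$$|b(p')|\le C\delta^s,\qquad\big|Db(p')|_{T_{p'}M'}\big|\le C\tau .$$
The matrix $Db=(-\nabla\bar h,\ I)$ has singular values at least $1$, and its kernel is the range of $\bar\Pi$. This proves (7).

*Case 1.* Put $E=\Pi-\bar\Pi(p)$. Expand the minors of $\bar\Pi+E$ in minors of $E$. Those of size greater than $j$ contribute $O(\tau^{j+1})$, by (7). The others are combinations of minors of $\Pi$ of size at most $j$, with smooth coefficients. After multiplication by $\psi_z$ they are admissible, by Lemma 5.

*Case 2.* Use a smooth frame adapted to $\bar\Pi(p)$. The lower off-diagonal block $X$ of $E$ is a local coordinate on $\mathrm{Gr}$, and the diagonal blocks of $E$ are $O(|X|^2)$. Expand $f$ to second order in $X$, with error $O(\tau^3)$. The constant and linear terms lie in $\mathcal F_1$. For tangent indices $a,a'$ and normal indices $\mu,\nu$,
$$X_{\mu a}X_{\nu a'}=-\det\begin{pmatrix}E_{a'a}&E_{a'\nu}\\E_{\mu a}&E_{\mu\nu}\end{pmatrix}+O(\tau^4).$$
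The determinant lies in $\mathcal F_2$, so we again obtain an admissible integrand.

*Case 3.* By (7), each manifold that meets $\operatorname{supp}\psi_z$ is, near it, a single $C^1$ graph $y=h(x)$. Put $\zeta=h-\bar h$. On the support, $|\zeta|\le C\delta^s$ and $|\nabla\zeta|\le C\tau$. Taylor expansion gives
$$\int\psi_zf\,dV=\int\psi_zf(p,\bar\Pi)\,dV+\sum_i\int\psi_z(x,h(x))\,V_i(x)\cdot\partial_i\zeta\,dx+O(\delta^d\tau^2),$$
where the smooth functions $V_i$ depend only on $f$ and $\bar h$. The first integrand is admissible. Integration by parts turns the second term into
$$-\sum_i\int\zeta\cdot\Big[\psi_z\,\partial_iV_i+\big(\partial_{x_i}\psi_z+\nabla_y\psi_z\cdot\partial_ih\big)V_i\Big]dx .$$
Replacing $\partial_ih$ by $\partial_i\bar h$ changes the integrand by $O(\delta^s\delta^{-1}\tau)=O(\tau^2)$. The integrand is $O(\tau)$, so replacing $dx$ by $dV/J(\nabla\bar h)$ also costs $O(\delta^d\tau^2)$. Since $\zeta=b(p)$ on the graph, the result is the integral of an admissible function of $p$ alone, the same for both manifolds. ∎

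### D.2 Encoding the moments in a comparison matrix

We use the classical recovery of sparse vectors from Vandermonde measurements [19, Chapter 2].

**Proposition 14.** *In each of the three cases, $E^{\rm NPF}_j(\ell)\le C\ell^{-2m(s-1)/d}$.*

*Proof.* Only finitely many $z$ are relevant inside $B(0,K)$. Assign them distinct positive numbers $t_z$. Let $\hat\psi$ be smooth, supported in $[-5,5]^D$ and equal to $1$ on $[-4,4]^D$. Put $n=\lceil\sqrt{2S}\rceil$.

Fix a residue class of $\mathbb Z^D$ modulo $11$ and a moment type $(\chi,\beta,I,I')$. For $0\le a,a'<n$ define the $j$-forms
$$\omega_a=\sum_zt_z^{a}\,\chi_z\,p^\beta\,dx^I,\qquad\eta_{a'}=\sum_zt_z^{na'}\,\hat\psi_z\,dx^{I'},$$
where the sums run over that class. Different $z$ in the class give disjoint supports, so
$$\langle\!\langle\omega_a,\eta_{a'}\rangle\!\rangle_M=\sum_zt_z^{\,a+na'}\mu_z(M),$$
where $\mu_z(M)$ is the local moment of the chosen type. The exponents run through $0,\dots,n^2-1$.

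Collect these forms over all classes and types. There are at most $Cn\le C\delta^{-d/2}$ of them.

For two manifolds, the vector $\mu(M)-\mu(M')$ has at most $2S\le n^2$ nonzero entries. The Vandermonde matrix is injective on each such support, and there are finitely many supports. Hence there is $\epsilon>0$ such that $|C_M-C_{M'}|\le\epsilon$ implies the hypothesis of Lemma 13. Define
$$\rho(X)=\inf_{M'\in\mathcal M}\Big(F(M')+\frac{\operatorname{osc}_{\mathcal M}F}{\epsilon}\,|X-C_{M'}|\Big).$$
This function is Lipschitz. Considering separately $|C_M-C_{M'}|\le\epsilon$ and $|C_M-C_{M'}|>\epsilon$ gives
$$F(M)-C\tau^m\le\rho(C_M)\le F(M).$$
For large $\ell$, take $\delta$ to be a suitable constant times $\ell^{-2/d}$. For bounded $\ell$, the claim holds because $F$ is bounded on $\mathcal M$. ∎

## E Proofs of the Main Results

*Proof of Theorem 1.* In case (a), write $f=\sum_{I,I'}S_{II'}(p)\,(\Lambda^j\Pi)_{II'}$ with smooth coefficients. Then
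$$F(M)=\sum_{I'}\Big\langle\!\!\Big\langle\sum_IS_{II'}\,dx^I,\ dx^{I'}\Big\rangle\!\!\Big\rangle_M .$$
The last assertion of (a) is Lemma 5.

In case (b), the upper bound is Proposition 14, using case 3 for $j=0$ and case 1 otherwise. For the lower bound, choose $p_0$ with $f(p_0,\cdot)\notin\mathcal F_j$, and take the test from Proposition 8. Apply Proposition 12 with $W=\ell^2$ and $\tau=\tau_1W^{-(s-1)/d}$, for a small constant $\tau_1$.

The perturbations are small in $C^1$ and bounded in $C^s$, uniformly in $W$. So both manifolds belong to $\mathcal M(s,K)$ once $K$ is sufficiently large. The network gives them the same output, and hence errs by at least $c_0\tau^m/2$ on one of them. ∎

*Proof of Theorem 2.* The upper bounds are cases 2 and 3 of Proposition 14.

The target has integrand $f=\Pi_{11}^3$. Choose a frame in which the first coordinate vector is $(\xi_1+e_1)/\sqrt2$. Along $A=tR_0$, the identities (4) are exact, and $f=(\frac12+t)^3$.

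The test $\partial_t^2$ vanishes on $\mathcal F_1$ and not on $f$. The matrix $R_0+R_0^\top$ has rank two, so every minor of $\Pi_{tR_0}$ has degree at most two in $t$. Thus the test $\partial_t^3$ vanishes on $\mathcal F_d$ and not on $f$. Apply Proposition 12 as above, with the first test for $j\le1$ and the second for $j\ge2$. ∎

*Proof of Corollary 3.* Run the construction of Proposition 12 in one part of the flat cube, and reserve a disjoint cell of fixed size. By Lemma 11 and connectedness of $\mathcal U$, varying only the reserved cell, at a fixed small amplitude, makes $F$ take every value in some interval $[t-c_1,t+c_1]$ with $c_1>0$.

The colliding perturbations change $F(M_0)$ by $O(\tau)$, which is less than $c_1$ for large $\ell$. We can therefore put the same shape in the reserved cell of both manifolds so that $F(M)+F(M')=2t$. Comparison matrices and $F$ are additive over cells, so the matrices stay equal and the gap is unchanged. ∎

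*Proof of Corollary 4.* Take $N=n/2$ pairs of points $(10c,u_c)$ and $(10c+1,v_c)$, with $u_c,v_c\in[0,1]$. Rescale them into the unit square, which does not change $F$. The two points in each pair are mutual nearest neighbours, so the pair contributes
$$f_c(u,v)=\frac2n\cdot\frac1{1+(u-v)^2}.$$
For fixed $w$, any linear combination of the summed features of this pair has the form $\phi(u)+\phi'(v)$. The alternating sum over the four corners of $[0,1]^2$ annihilates such functions and equals $2/n$ on $f_c$. Hence the hypothesis of Theorem 9 holds with $\Delta=1/n$.

By that theorem and Remark 1, two clouds have equal pooled values and targets differing by at least $\frac12-\frac{2W}n$. The error on one of them is at least half of this. ∎
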